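# Robust Mean Estimation from a Few Attributes per Example: Optimal Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Outliers and partial observation are two common obstacles in high-dimensional learning. We study mean estimation from $n$ examples in $\mathbb R^d$ when an $\varepsilon$ fraction are outliers and only $k$ attributes of each example can be read. With complete examples, the optimal $\ell_2$ error is $\Theta(\varepsilon)$ for Gaussian data and $\Theta(\sqrt\varepsilon)$ for data with bounded covariance. We show that for $n\ge \mathrm{poly}(d/\varepsilon)$, the attribute budget multiplies both errors by
$$\Theta\left(1+\frac{\sqrt d}{k}+\sqrt{\frac{d}{k\log n}}\right).$$
Dimension-free robustness is therefore possible exactly when $k\gtrsim\sqrt d$ and $k\log n\gtrsim d$.

Our estimators run in polynomial time and read a uniformly random set of attributes from each example. Our lower bounds hold for all learners, including those that choose attributes adaptively. The main tool is a family of outlier weights that cannot be evaluated on a partially observed example, but can be estimated from it without bias.

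## 1 Introduction

In many learning tasks the learner sees only a small part of each example. A patient undergoes a few of the available tests, or a device transmits a few coordinates of a gradient. This is the limited-attribute model [3, 5, 13], in which at most $k$ of the $d$ attributes of each example are read. The same data often contain outliers, such as mislabeled records or poisoned training points. When examples are seen in full, outliers are well understood: a small fraction $\varepsilon$ of them causes an error that does not depend on $d$, and efficient algorithms attain this error [8, 9, 10, 22].

How many attributes per example does this guarantee require? Estimating each coordinate separately uses $k=1$ and loses a factor $\sqrt d$. A learner that chooses its attributes can split the coordinates into blocks of size $k$ and run a robust estimator on each block, which loses $\sqrt{d/k}$. Algorithms for general missingness patterns [14] lose at least this much and require $\varepsilon\lesssim k/d$. To our knowledge, the optimal dependence on $k$ was not known.

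There is a natural reason to expect $\sqrt{d/k}$ to be the answer. Robust algorithms remove examples that lie far out in some direction. From $k$ random attributes, the position of an example along a dense direction is known only up to noise of size $\sqrt{d/k}$. An outlier closer than this cannot be recognized.

We show that such outliers can be removed without being recognized. An outlier is fixed before its attributes are sampled, so the sampled attributes are unbiased measurements of it. Any low-degree polynomial of the unseen example can thus be estimated without bias. We construct polynomial weights that take values in $[0,1]$ and suppress outliers well inside the noise level. The estimate of a single weight may be large or negative, but the average over examples converges to the correctly reweighted distribution.

One may then ask whether a different estimator, or an adaptive choice of attributes, does better. We prove that neither does. The only limits are the degree of the polynomials, which is at most $k$, and the variance of their estimators, which must be paid for with $n$ examples.

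**Our contributions.** Let
$$\rho:=1+\sqrt{\frac{d}{k\min\{k,\log n\}}}.$$
For all $1\le k\le d$, all $\varepsilon$ below a universal constant, and all $n\ge\mathrm{poly}(d/\varepsilon)$, we show that the minimax error is $\Theta(\varepsilon\rho)$ for Gaussian data and $\Theta(\sqrt\varepsilon\rho)$ for data with bounded covariance. Both rates are attained in time polynomial in $n$ and $d$. This has three consequences.

- With polynomially many examples, dimension-free error requires $\Omega(d/\log n)$ attributes per example, and this many suffice.
- With unlimited examples, the threshold is $\Theta(\sqrt d)$ attributes. Below it, the optimal error is smaller than that of the block method by a factor of order $\sqrt k$.
- The improvement comes from hiding the sampled attributes from the adversary. If outliers can be chosen after the attributes, the factor $\sqrt{d/k}$ is unavoidable for every $n$ (Remark 6.2).

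Table 1 compares these bounds with earlier ones.

| | Attributes read | Gaussian | Bounded covariance |
|---|---|---|---|
| Complete data [6, 9, 10, 22] | all | $\Theta(\varepsilon)$ | $\Theta(\sqrt\varepsilon)$ |
| Incomplete data [14], for $\varepsilon\lesssim k/d$ | random | $\tilde O(\varepsilon d/k)$ | $O(\sqrt{\varepsilon d/k})$ |
| Block method | chosen | $O(\varepsilon\sqrt{d/k})$ | $O(\sqrt{\varepsilon d/k})$ |
| Corollaries 4.4 and 5.2 | random | $O(\varepsilon\rho)$ | $O(\sqrt\varepsilon\rho)$ |
| Theorem 6.1 | adaptive | $\Omega(\varepsilon\rho)$ | $\Omega(\sqrt\varepsilon\rho)$ |

*Table 1: The $\ell_2$ error for $n\ge\mathrm{poly}(d/\varepsilon)$. The guarantees of [14] also hold against an adversary who knows which attributes are observed.*

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle M,N\rangle=\operatorname{tr}(MN)$ for symmetric matrices, and $\|y\|_M^2=y^\top My$ for $M\succeq0$. The letter $C$ denotes a universal constant that may change from line to line. Failure probabilities satisfy $\delta\le1/2$.

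## 2 Problem Formulation

**Contamination.** Following Huber [15], the examples $x_1,\dots,x_n\in\mathbb R^d$ are i.i.d. from
$$P=(1-\varepsilon)G+\varepsilon Q,$$
where $\varepsilon$ is known and $Q$ is arbitrary. The goal is to estimate the mean $\mu$ of $G$. In the *Gaussian* problem, $G=N(\mu,I)$. In the *bounded covariance* problem, $G$ is any distribution with $\operatorname{Cov}(G)\preceq I$.

**Limited attributes.** The learner requests entries of the examples one at a time, and may request at most $k$ entries of each example. Each request may depend on everything seen so far. The set of entries read from an example is its *mask*. Our algorithms use independent, uniformly random masks of size $k$. They therefore also apply when such masks are imposed on the learner.

**Definition 2.1 (Minimax error).** The minimax error is the infimum of all $r$ for which some learner satisfies $\Pr(\|\hat\mu-\mu\|\le r)\ge2/3$ for every admissible $G$ and every $Q$.

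## 3 Related Works

**Robust mean estimation.** The complete-data Gaussian rate is given in [6]. Efficient high-dimensional algorithms began with [8, 17]. Error $O(\sqrt\varepsilon)$ under bounded covariance was obtained in [9, 22], and error $O(\varepsilon)$ for Gaussians under Huber contamination in [10, 11]. From this literature we take the principle of reweighting until a second-moment matrix has no large eigenvalue. Scoring examples by a positive semidefinite quadratic form appears in [12]. These algorithms evaluate the score of every example, which our learner cannot do.

**Incomplete and compressed data.** Learning from limited attributes without outliers is studied in [3, 5, 13]. The work closest to ours is that of Hu and Reingold [14], who allow outliers and general missingness patterns. They require each coordinate to be observed in a constant factor more examples than there are outliers. Ma et al. [20] contaminate the joint law of the data and the mask, and Liu et al. [19] let an adversary corrupt individual entries. In these models the corruption may depend on the mask. Recent work also treats robust estimation from quantized data [1] and applies complete-data robust estimators to partial missingness [26]. Random coordinate masks that are hidden from an adversary were used in [7] to strengthen differential privacy. We use the same kind of sampling against an adversary who plants outliers.

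**Polynomial methods.** The rate $1/\sqrt{k\min\{k,\log n\}}$ is known from the problem of learning the distribution of the biases of $n$ coins from $k$ tosses each [23, 24]. Our lower bound is a moment-matching argument of the kind used there and in work on bounded indistinguishability [4]. Our weights adapt the quantum mean estimator of Kothari and O'Donnell [16] to vectors, using the argument behind the effective spectral gap lemma [18]. As in the polynomial method [2], an acceptance probability becomes a bounded low-degree polynomial. Our algorithms are classical, and we prove the needed properties directly.

## 4 Gaussian Mean Estimation

In this section we give an estimator with error $O(\varepsilon\rho)$. We first develop two tools that are also used in Section 5.

Fix an even integer $L\ge2$ with $8L\le k$, and set
$$b=\Big\lfloor \frac{k}{8L}\Big\rfloor,\qquad \kappa^2=1+\frac{d}{bL^2}\le1+\frac{16d}{kL}.$$
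A uniformly random mask can be turned into $k$ i.i.d. uniform indices that lie in the mask. To do so, draw $k$ i.i.d. uniform indices and relabel their distinct values by a uniformly random injection into the mask. From these indices we form $8L$ disjoint groups of size $b$.

Let $y$ be a vector whose $j$-th entry is a function of the $j$-th attribute of the example. A group $j_1,\dots,j_b$ gives a *look* $Y=\frac db\sum_{i=1}^b y_{j_i}e_{j_i}$. Conditionally on the example, whether or not it is an outlier, the looks are i.i.d. with
$$\mathbb E Y=y,\qquad \operatorname{Cov}(Y)\preceq\frac db\operatorname{diag}(y_1^2,\dots,y_d^2).\tag{1}$$

More generally, a *source* is a distribution $D$ on $\mathbb R^d$ with bounded support, and a look is a draw from $D$. We write $\bar y$ and $\Sigma$ for its mean and covariance. The examples induce a distribution $\mathcal P=(1-\varepsilon)\mathcal G+\varepsilon\mathcal Q$ over sources.

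### 4.1 Weights with unbiased estimators

**Lemma 4.1 (Weights).** For $M\succeq0$ let $V_M=\langle M,\Sigma\rangle/L^2$. There is a function $W_M(D)\in[0,1]$ with the following properties.

(a) $W_M\le 9\left(\dfrac{1+V_M}{1+V_M+\|\bar y\|_M^2}\right)^2$.

(b) $1-W_M\le8\left(V_M+\|\bar y\|_M^2\right)$.

(c) $W_M$ is unchanged when every look is negated.

(d) $W_M$ has an unbiased estimator that uses $4L$ looks, is bounded in absolute value by $12^{4L}$, and is computable in time $2^{O(L)}\mathrm{poly}(d)$.

The weight behaves like a soft cutoff on $\|\bar y\|_M$, and the variance of the looks enters divided by $L^2$. Averaging $L$ looks would divide it only by $L$. This extra factor of $L$ is the source of our improvement.

### 4.2 Choosing the matrix

A standard filter multiplies in a new weight for each bad direction. Here every factor would consume more attributes. We instead accumulate the bad directions in one matrix $M$ and apply one weight. Algorithm 1 does this for a family of positive semidefinite matrices $S_M(D)$ and reference matrices $R_M$. In all our algorithms, each expectation is estimated on a fresh batch of examples.

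> **Algorithm 1:** $\mathrm{Grow}(S,R,\tau,T,\beta)$
>
> 1. Set $M_0=0$.
> 2. For $t=0,\dots,T-1$:
>    - Compute a symmetric estimate of $\mathbb E_{\mathcal P}S_{M_t}-R_{M_t}$ with error at most $\beta$ in operator norm.
>    - Let $\lambda_t$ be its largest eigenvalue and $v_t$ a corresponding unit eigenvector.
>    - Set $M_{t+1}=M_t+\frac\tau Tv_tv_t^\top$.
> 3. Return the $M_t$, $t<T$, with the smallest $\lambda_t$.

**Lemma 4.2.** (a) Suppose that $\|(1-\varepsilon)\mathbb E_{\mathcal G}S_M-R_M\|\le\beta$ whenever $M\succeq0$ and $\operatorname{tr}M\le\tau$. Suppose also that $\frac\tau T\sum_{t<T}\mathbb E_{\mathcal Q}\,v_t^\top S_{M_t}v_t\le\Gamma$. Then the output $M$ of Algorithm 1 satisfies
$$\varepsilon\|\mathbb E_{\mathcal Q}S_M\|\le\varepsilon\Gamma/\tau+4\beta.$$

(b) For any unit vectors $v_t$ and any source with $\tau\|\bar y\|^2\le T$,
$$\frac\tau T\sum_{t<T}W_{M_t}\langle v_t,\bar y\rangle^2\le18(1+V_{M_T}).$$

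### 4.3 The estimator

Given a center $c$, we use the features $y=\operatorname{sign}(x-c)\in\{\pm1\}^d$. They are bounded for outliers as well as for clean examples. When $c=\mu$, the clean features are uniform on the cube, so by Lemma 4.1(c) the weights introduce no bias. We write $\mathbb E_0$ for expectation under uniform $y$, which the learner can simulate. Let $\eta=2^{-12}$.

> **Algorithm 2: Gaussian mean estimation**
>
> 1. Let $c_0$ be the coordinatewise median of the observed entries of one batch. Set $c=c_0$ and $r=\sqrt d$.
> 2. Repeat $\lceil\log_2(d/\varepsilon)\rceil$ times:
>    - Let $y=\operatorname{sign}(x-c)$, $S_M=W_M\,yy^\top$ and $R_M=\mathbb E_0S_M$.
>    - Let $M=\mathrm{Grow}\big(S,R,\ \eta^2/(\kappa^2+r^2),\ d,\ 2r^2+\varepsilon\big)$.
>    - Compute $\hat m$ within distance $\varepsilon$ of $\mathbb E_{\mathcal P}[W_M\,y]$.
>    - Replace $c$ by the projection of $c+\sqrt{\pi/2}\,\hat m$ onto $\{c':\|c'-c_0\|_\infty\le1/2\}$.
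>    - Replace $r$ by $r/2+12\varepsilon\kappa/\eta$.
> 3. Return $\hat\mu=c$.

**Theorem 4.3 (Gaussian data).** There is a universal $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. Algorithm 2 uses $C^L(d/\varepsilon)^C\log(1/\delta)$ examples and runs in time polynomial in this number. With probability at least $1-\delta$,
$$\|\hat\mu-\mu\|\le C\varepsilon\Big(1+\sqrt{\frac d{kL}}\Big).$$

Taking $L$ as large as $k$ and $n$ permit gives the rate in Table 1.

**Corollary 4.4.** There is a universal $C_0$ such that for $\varepsilon\le\varepsilon_0$, $1\le k\le d$ and $n\ge(d/\varepsilon)^{C_0}$, a polynomial-time estimator with uniformly random masks has error $O(\varepsilon\rho)$ with probability at least $1-1/n$.

We have not optimized $\varepsilon_0$ or $C_0$.

## 5 Mean Estimation under Bounded Covariance

For general distributions, signs no longer determine the mean, so we must use the attribute values. Outliers can then produce looks of very large variance, which makes Lemma 4.1(a) uninformative. We handle this by calling Algorithm 1 twice. The first call controls the second moments of individual looks. The second controls the second moments of the source means.

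Both calls rely on the Fejér polynomial $q$ of degree $L-1$, defined by
$$q(\sin^2\theta)=\frac{\sin^2(L\theta)}{L^2\sin^2\theta}.$$
For the first call, define a shrinkage factor for looks, the average shrinkage of a source, and a weight:
$$a_M(Y)=\frac1{1+\|Y\|_M^2/L^4},\qquad p_M=\mathbb E_{D}[1-a_M(Y)],\qquad U_M=q(p_M)^2.$$

> **Algorithm 3: Mean estimation from sources**, with parameters $0<\sigma\le\Lambda$
>
> 1. Set $c=0$ and $r=\Lambda$.
> 2. Repeat $\lceil\log_2(\Lambda/(\sqrt\varepsilon\sigma))\rceil$ times:
>    - Subtract $c$ from the looks used in this round. Set $s^2=\sigma^2+r^2$, $\tau=\varepsilon/s^2$ and $T=\lceil4\tau\Lambda^2\rceil$.
>    - Let $S^{(1)}_M=L^{-2}U_M\,\mathbb E_D[a_M(Y)^2YY^\top]$ and $N=\mathrm{Grow}(S^{(1)},0,\tau,T,s^2)$.
>    - Let $D'$ be the law of $a_N(Y)Y$, and let $\bar y'$ be its mean.
>    - Let $S^{(2)}_M=U_NW_M(D')\,\bar y'\bar y'^\top$ and $M=\mathrm{Grow}(S^{(2)},0,\tau,T,4s^2)$.
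>    - Compute $\hat\Delta$ within distance $\sqrt\varepsilon s$ of $\mathbb E_{\mathcal P}[U_NW_M(D')\,\bar y']$.
>    - Replace $c$ by the projection of $c+\hat\Delta$ onto $\{c':\|c'\|\le\Lambda\}$, and $r$ by $r/2+30\sqrt\varepsilon\sigma$.
> 3. Return $\hat\mu=c$.

**Theorem 5.1 (General sources).** Let $\varepsilon\le1/3600$. Suppose that all looks have norm at most $\Lambda$ and that
$$\operatorname{Cov}_{\mathcal G}(\bar y)+L^{-2}\,\mathbb E_{\mathcal G}\Sigma\preceq\sigma^2I.$$
Algorithm 3 takes $8L$ looks from each of $C^L(d\Lambda/(\varepsilon\sigma))^C\log(1/\delta)$ sources and runs in time polynomial in this number. With probability at least $1-\delta$,
$$\|\hat\mu-\mathbb E_{\mathcal G}\bar y\|\le61\sqrt\varepsilon\,\sigma.$$

**Corollary 5.2 (Bounded covariance).** Let $\operatorname{Cov}(G)\preceq I$, $\varepsilon\le\varepsilon_0$, $1\le k\le d$ and $n\ge(d/\varepsilon)^{C_0}$. A polynomial-time estimator with uniformly random masks has error $O(\sqrt\varepsilon\rho)$ with probability at least $1-1/n$. This holds for every $P$ with $\mathrm{TV}(P,G)\le\varepsilon$.

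**Remark 5.3 (Other measurements).** Theorem 5.1 applies to any bounded unbiased randomized compressor. It also applies to untrusted batches [21], provided that each bad user draws its batch i.i.d. from some distribution. Suppose that samples are bounded, batches have size $k$, and good users share a mean and have covariance at most $I$. Taking a look to be the average of $b$ samples gives error $O(\sqrt{\varepsilon/(kL)})$.

## 6 Lower Bounds

We now show that Corollaries 4.4 and 5.2 are optimal up to constant factors.

**Theorem 6.1.** Let $\varepsilon\le1/2$, $1\le k\le d$ and $n\ge\max\{d,2\}$. Even with adaptively chosen attributes, the minimax error is $\Omega(\varepsilon\rho)$ for Gaussian data and $\Omega(\sqrt\varepsilon\rho)$ for data with bounded covariance.

The proof places two one-dimensional clean distributions on a great circle of square-root densities. The law of $k$ independent draws is then a trigonometric polynomial in the angle, and its frequencies above order $\sqrt{k\log n}$ are negligible. Outliers drawn from other points of the circle cancel all the remaining frequencies.

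**Remark 6.2 (Revealed masks).** Suppose that the adversary may instead choose the values of an outlier after its mask is known. Two laws within total variation distance $\varepsilon$ have a common $\varepsilon$-contamination. The $k$-dimensional marginals of $N(0,I)$ and $N(\varepsilon k^{-1/2}\mathbf 1,I)$ are this close. So are those of the point mass at $0$ and of the law whose coordinates independently equal $\sqrt{k/\varepsilon}$ with probability $\varepsilon/k$ and $0$ otherwise. The errors are then $\Omega(\varepsilon\sqrt{d/k})$ and $\Omega(\sqrt{\varepsilon d/k})$, respectively, for every $n$.

## A Proof of Lemma 4.1

**The polynomial.** We first show that for $\lambda\in[0,1]$,
$$0\le q(\lambda)\le1,\qquad \lambda q(\lambda)\le\min\{L^{-2},\,1-\lambda\},\qquad 1-q(\lambda)\le L^2\lambda.\tag{2}$$
Write $\lambda=\sin^2\theta$. The first claim follows from $|\sin L\theta|\le L|\sin\theta|$. For the second, $\lambda q(\lambda)=\sin^2(L\theta)/L^2$, and since $L$ is even,
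$$|\sin L\theta|=|\sin (L(\pi/2-\theta))|\le L|\cos\theta|.$$
For the third, use $q(\lambda)=L^{-2}\sum_{0\le i,j<L}\cos(2(i-j)\theta)$ and $1-\cos(2l\theta)\le2l^2\lambda$. The average of $2(i-j)^2$ is $(L^2-1)/3$.

In terms of the Chebyshev polynomial $T_L$, we have $q(\lambda)=(1-T_L(1-2\lambda))/(2L^2\lambda)$. The roots of $T_L(1-2\lambda)$ are positive, so its coefficients alternate in sign and their absolute values sum to $T_L(3)\le6^L$. The absolute values of the coefficients of $q$ therefore sum to at most $6^L$.

**The construction.** Let $Z=M^{1/2}Y/L$ with $Y\sim D$, and put $z=\mathbb EZ$ and $V=\mathbb E\|Z-z\|^2$. Then $V=V_M$ and $L^2\|z\|^2=\|\bar y\|_M^2$.

On the Hilbert space $L^2(D;\mathbb R\oplus\mathbb R^d)$, define two orthogonal projections:

- $\Pi_1$ acts pointwise, projecting onto the orthogonal complement of the vector $(1,Z)$.
- $\Pi_2(f,g)=(\mathbb Ef,\ g-\mathbb Eg)$.

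Let $A=\Pi_2\Pi_1$ and $K=AA^*=\Pi_2\Pi_1\Pi_2$, so that $0\preceq K\preceq I$. Let $e$ be the constant function $(1,0)$, and define
$$w=\langle e,q(K)e\rangle\in[0,1],\qquad W_M=w^4.$$

**Proof of (a).** The claim is trivial if $z=0$. Otherwise let $u=z/\|z\|$ and $\chi=(\langle u,Z\rangle,-u)$. This function is pointwise orthogonal to $(1,Z)$, so $A\chi=\Pi_2\chi=\|z\|e$. Hence
$$\|z\|^2w=\langle A\chi,q(AA^*)A\chi\rangle=\langle\chi,A^*A\,q(A^*A)\chi\rangle.$$
Since $\|\chi\|^2\le1+V+\|z\|^2$, the two bounds on $\lambda q(\lambda)$ in (2) give
$$\|z\|^2w\le\frac{1+V+\|z\|^2}{L^2},\qquad \|z\|^2w\le\|\chi\|^2-\|A\chi\|^2\le1+V.$$
If $\|z\|^2\le1+V$, the first bound gives $w^2\le w\le2(1+V)/(L^2\|z\|^2)$. Otherwise the first gives $w\le2/L^2$ and the second gives $w\le(1+V)/\|z\|^2$, and we multiply them. In both cases
$$w^2\le\min\Big\{1,\frac{2(1+V)}{L^2\|z\|^2}\Big\}\le\frac{3(1+V)}{1+V+L^2\|z\|^2}.$$
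Squaring proves (a).

**Proof of (b).** Let $\psi=(1,Z-z)$. Then $\Pi_2\psi=\psi$ and $\Pi_1\psi=-\Pi_1(0,z)$, so $\langle\psi,K\psi\rangle\le\|z\|^2$. Also $\|\psi-e\|^2=V$. By (2), $0\preceq I-q(K)\preceq I$ and $I-q(K)\preceq L^2K$. Therefore
$$\sqrt{1-w}=\|(I-q(K))^{1/2}e\|\le\|e-\psi\|+\|(I-q(K))^{1/2}\psi\|\le\sqrt V+L\|z\|.$$
It follows that $1-w^4\le4(1-w)\le8(V+L^2\|z\|^2)$.

**Proof of (c).** Negating $Z$ conjugates $\Pi_1$ by $\operatorname{diag}(1,-I)$. This matrix commutes with $\Pi_2$ and fixes $e$.

**Proof of (d).** For $j\ge1$ we have $\langle e,K^je\rangle=\langle e,\Pi_1(\Pi_2\Pi_1)^{j-1}e\rangle$. Substitute
$$\Pi_2=\operatorname{diag}(0,I)+\operatorname{diag}(1,-I)\,\mathbb E$$
and expand. This gives $2^{j-1}$ terms of the form
$$e^\top\,\mathbb E[B_1(Z)]\cdots\mathbb E[B_l(Z)]\,e,\qquad l\le j,$$
where each $B_i(Z)$ is an explicit product of matrices of norm at most $1$. Replacing the $l$ expectations by evaluations at $l$ independent looks gives an unbiased estimator of the term with values in $[-1,1]$.

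All terms may share the same $L$ looks. Summing them with the coefficients of $q$ gives an unbiased estimator of $w$ bounded by $6^L2^L$. The product of four independent copies estimates $W_M$. $\square$

## B Proof of Lemma 4.2

**(a)** The matrix computed at step $t$ is within $2\beta$ of the positive semidefinite matrix $\varepsilon\mathbb E_{\mathcal Q}S_{M_t}$. Hence
$$\varepsilon\|\mathbb E_{\mathcal Q}S_{M_t}\|-2\beta\le\lambda_t\le\varepsilon\,\mathbb E_{\mathcal Q}\,v_t^\top S_{M_t}v_t+2\beta.$$
Averaging the right inequality over $t$ gives $\min_t\lambda_t\le\varepsilon\Gamma/\tau+2\beta$. The left inequality then gives the claim.

**(b)** Let $h\ge1$, and let $0=u_0\le u_1\le\cdots$ have increments at most $1$. Then $h+u_{t+1}\le2(h+u_t)$, so
$$\sum_t\frac{h^2(u_{t+1}-u_t)}{(h+u_t)^2}\le2h^2\sum_t\Big(\frac1{h+u_t}-\frac1{h+u_{t+1}}\Big)\le2h.\tag{3}$$
Take $u_t=\|\bar y\|^2_{M_t}$ and $h=1+V_{M_T}$. The increments are $\frac\tau T\langle v_t,\bar y\rangle^2\le1$. Since $V_{M_t}\le V_{M_T}$, Lemma 4.1(a) gives $W_{M_t}\le9h^2/(h+u_t)^2$. The claim follows from (3). $\square$

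## C Proofs of Theorem 4.3 and Corollary 4.4

**Estimates.** Looks have norm at most $d$. Multiplying the estimator of $W_M$ by one further look, or by the outer product of two further looks, gives unbiased estimators of $W_My$ and $S_M$. These use at most $4L+2$ looks, and their entries are bounded by $12^{4L}d^2$.

The algorithm needs $\mathrm{poly}(d/\varepsilon)$ scalar expectations, each to accuracy $\varepsilon/(2d)$. This count includes the entries of $R_M$, which are estimated on simulated examples. Each batch is independent of the statistic evaluated on it. By Hoeffding's inequality, the stated number of examples makes all estimates accurate with probability at least $1-\delta/2$. The running time follows from Lemma 4.1(d).

Each coordinate is observed with probability at least $1/d$, independently of the data. By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, with probability at least $1-\delta/2$ every coordinate's empirical distribution function in step 1 is within $2\varepsilon$ of the clean one. Then $\|c_0-\mu\|_\infty\le C\varepsilon\le1/2$. We assume from now on that all these events hold.

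**One round.** We show that the invariant $\|c-\mu\|\le r$ is preserved. Both $c$ and $\mu$ lie in the box around $c_0$, so $\|c-\mu\|_\infty\le1$. The clean features have independent coordinates with means $m_j=2\Phi(\mu_j-c_j)-1$, where $\Phi$ is the standard normal distribution function. In particular $\|m\|\le r$. Write $\mathbb E_m$ for expectation under this law, and note that $\mathbb E_myy^\top\preceq(1+\|m\|^2)I$.

Let $\tau=\eta^2/(\kappa^2+r^2)$ and $\operatorname{tr}M\le\tau$. By (1), every source has $V_M\le(\kappa^2-1)\tau\le1$. Lemma 4.1(b) then gives
$$\mathbb E_m[1-W_M]\le8\eta^2,\qquad\mathbb E_0[1-W_M]\le8\eta^2.$$
We claim that
$$\|\mathbb E_mS_M-\mathbb E_0S_M\|\le2r^2,\qquad\|\mathbb E_m[(1-W_M)y]\|\le4\sqrt\eta\,r.\tag{4}$$

*Case $\|m\|\ge1$.* Both matrices are positive semidefinite with norm at most $1+\|m\|^2\le2r^2$, which gives the first bound. By Cauchy–Schwarz, the second quantity is at most $\sqrt{8\eta^2\cdot2r^2}=4\eta r$.

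*Case $\|m\|<1$.* The density of the clean features with respect to the uniform law is $\ell(y)=\prod_j(1+m_jy_j)$. Split it into parts that are even and odd under $y\mapsto-y$. By Parseval's identity,
$$\mathbb E_0(\ell_{\rm even}-1)^2\le\cosh(\|m\|^2)-1\le\|m\|^4,\qquad\mathbb E_0\ell_{\rm odd}^2\le\sinh(\|m\|^2)\le2\|m\|^2.$$
By Lemma 4.1(c), $W_M$ is an even function of $y$. For a unit vector $v$ we have $\mathbb E_0\langle v,y\rangle^4\le3$. Hölder's inequality gives
$$|v^\top(\mathbb E_mS_M-\mathbb E_0S_M)v|=|\mathbb E_0[W_M\langle v,y\rangle^2(\ell_{\rm even}-1)]|\le\sqrt3\,r^2,$$
$$|\mathbb E_m[(1-W_M)\langle v,y\rangle]|=|\mathbb E_0[(1-W_M)\langle v,y\rangle\ell_{\rm odd}]|\le(8\eta^2)^{1/4}\,3^{1/4}\sqrt2\,r\le4\sqrt\eta\,r.$$
This proves (4).

Since $\|\mathbb E_0S_M\|\le1$, the first hypothesis of Lemma 4.2(a) holds with $\beta=2r^2+\varepsilon$. Lemma 4.2(b) applies because $\tau\|y\|^2\le d=T$, and it gives $\Gamma=36$. So the returned $M$ satisfies
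$$\varepsilon\|\mathbb E_{\mathcal Q}S_M\|\le36\varepsilon(\kappa^2+r^2)/\eta^2+8r^2+4\varepsilon.$$
By Cauchy–Schwarz and $W_M\le1$,
$$\|\varepsilon\mathbb E_{\mathcal Q}[W_My]\|\le\varepsilon\|\mathbb E_{\mathcal Q}S_M\|^{1/2}\le6\varepsilon(\kappa+r)/\eta+3\sqrt\varepsilon\,r+2\varepsilon.$$
Combining this with (4) and the estimation error, we obtain
$$\|\hat m-m\|\le\big(4\sqrt\eta+\varepsilon+6\varepsilon/\eta+3\sqrt\varepsilon\big)r+9\varepsilon\kappa/\eta\le r/8+9\varepsilon\kappa/\eta,$$
where we use $4\sqrt\eta=1/16$ and take $\varepsilon_0$ small enough.

For $|t|\le1$, the quantity $\sqrt{\pi/2}\,(2\Phi(t)-1)=\int_0^te^{-u^2/2}du$ is within $|t|/6$ of $t$. Projection onto a box containing $\mu$ does not increase the distance to $\mu$. The new center therefore has error at most
$$r/6+\sqrt{\pi/2}\,(r/8+9\varepsilon\kappa/\eta)\le r/2+12\varepsilon\kappa/\eta.$$
The invariant is preserved. After the last round $r\le\varepsilon+24\varepsilon\kappa/\eta$, which proves Theorem 4.3.

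**Proof of Corollary 4.4.** If $k<16$, return $c_0$. Its error is $O(\varepsilon\sqrt d)=O(\varepsilon\rho)$. Otherwise let $L$ be the largest even integer not exceeding $\min\{k/8,\gamma\log n\}$, where the constant $\gamma>0$ is small enough that $C^L\le n^{1/3}$. For large $C_0$ we have $L\ge2$ and $C^L(d/\varepsilon)^C\log n\le n$. Apply Theorem 4.3 with $\delta=1/n$, noting that $L=\Theta(\min\{k,\log n\})$. $\square$

## D Proofs of Theorem 5.1 and Corollary 5.2

**Estimates.** Centered looks have norm at most $2\Lambda$. The weight $U_M$ is a polynomial in $p_M$ of degree less than $2L$, and the absolute values of its coefficients sum to at most $36^L$. Each power of $p_M$ is estimated by a product of values $1-a_M(Y)\in[0,1]$ at independent looks. A look from $D'$ is obtained by shrinking a look from $D$.

Every quantity in Algorithm 3 thus has an unbiased estimator using at most $2L+4L+2\le8L$ looks. Matrix estimators are bounded by $C^L\Lambda^2$ and vector estimators by $C^L\Lambda$. Since $s\ge\sigma$ and $T\le\lceil4\Lambda^2/\sigma^2\rceil$, Hoeffding's inequality gives the stated sample size. We assume from now on that all estimates are accurate.

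Fix a round, and let $\Delta=\mathbb E_{\mathcal G}\bar y$ after centering. Assume $\|\Delta\|\le r$, which holds in the first round. The hypothesis of the theorem gives
$$\mathbb E_{\mathcal G}\,\bar y\bar y^\top\preceq s^2I,\qquad\mathbb E_{\mathcal G}\mathbb E_D\,YY^\top\preceq L^2s^2I.\tag{5}$$

**The first call.** By (5), $\|\mathbb E_{\mathcal G}S^{(1)}_M\|\le s^2$ for all $M$. Fix any source, and put $a_t=a_{M_t}(Y)$ and $u_t=L^2p_{M_t}$. We have
$$a_t-a_{t+1}=a_ta_{t+1}\frac{\tau\langle v_t,Y\rangle^2}{TL^4}.$$
Since $\tau\|Y\|^2\le T$, we also have $a_{t+1}\ge a_t/2$. Hence
$$\frac{\tau}{2TL^2}\,\mathbb E_D[a_t^2\langle v_t,Y\rangle^2]\le u_{t+1}-u_t\le1.$$
By (2), $U_{M_t}\le\min\{1,u_t^{-2}\}\le4/(1+u_t)^2$. Inequality (3) with $h=1$ now gives
$$\frac\tau T\sum_{t<T}v_t^\top S^{(1)}_{M_t}v_t\le8\sum_{t<T}\frac{u_{t+1}-u_t}{(1+u_t)^2}\le16.$$
Lemma 4.2(a) yields
$$\varepsilon\|\mathbb E_{\mathcal Q}S^{(1)}_N\|\le20s^2.\tag{6}$$

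**Its effect on clean sources.** Write $p=p_N$ and $U=U_N$. Using $1-a_N(Y)\le\|Y\|_N^2/L^4$, (5) and (2), we get
$$\mathbb E_{\mathcal G}\,p\le\varepsilon/L^2,\qquad\mathbb E_{\mathcal G}[1-U]\le2L^2\,\mathbb E_{\mathcal G}\,p\le2\varepsilon.$$
For a unit vector $v$, Cauchy–Schwarz gives $\langle v,\bar y-\bar y'\rangle^2\le p\,\mathbb E_D\langle v,Y\rangle^2$. A second application of Cauchy–Schwarz, with (5), gives
$$\mathbb E_{\mathcal G}|\langle v,\bar y-\bar y'\rangle|\le\sqrt\varepsilon\,s.\tag{7}$$
Since $Up\le L^{-2}$ by (2), we also have
$$\mathbb E_{\mathcal G}[U\langle v,\bar y'\rangle^2]\le2\mathbb E_{\mathcal G}\langle v,\bar y\rangle^2+2L^{-2}\,\mathbb E_{\mathcal G}\mathbb E_D\langle v,Y\rangle^2\le4s^2.\tag{8}$$

**The second call.** By (8), the first hypothesis of Lemma 4.2(a) holds with $\beta=4s^2$. For every $M\succeq0$ we have $UV_M(D')\le\langle M,S^{(1)}_N\rangle$. By (6), it follows that
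$$\mathbb E_{\mathcal Q}[UV_{M_T}(D')]\le\tau\cdot20s^2/\varepsilon=20.$$
Apply Lemma 4.2(b) to $D'$, multiply by $U$, and average over $\mathcal Q$. This gives $\Gamma=18\cdot21=378$, so the returned $M$ satisfies $\varepsilon\|\mathbb E_{\mathcal Q}S^{(2)}_M\|\le400s^2$. Writing $W=W_M(D')$, Cauchy–Schwarz gives
$$\|\varepsilon\mathbb E_{\mathcal Q}[UW\bar y']\|\le20\sqrt\varepsilon\,s.$$

**The update.** By (5), $\mathbb E_{\mathcal G}V_M(D')\le\tau s^2=\varepsilon$. By (8), $\mathbb E_{\mathcal G}[U\|\bar y'\|_M^2]\le4\varepsilon$. Lemma 4.1(b) gives
$$\mathbb E_{\mathcal G}[1-UW]=\mathbb E_{\mathcal G}[1-U]+\mathbb E_{\mathcal G}[U(1-W)]\le2\varepsilon+8\cdot5\varepsilon=42\varepsilon.$$
Hence, by (7) and (5),
$$\|\mathbb E_{\mathcal G}[UW\bar y']-\Delta\|\le\|\mathbb E_{\mathcal G}[UW(\bar y'-\bar y)]\|+\|\mathbb E_{\mathcal G}[(1-UW)\bar y]\|\le(1+\sqrt{42})\sqrt\varepsilon\,s\le8\sqrt\varepsilon\,s.$$
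We add the outlier term, the estimation error, and the term $\varepsilon\|\Delta\|$ caused by the factor $1-\varepsilon$. This gives
$$\|\hat\Delta-\Delta\|\le30\sqrt\varepsilon\,s\le r/2+30\sqrt\varepsilon\,\sigma,$$
since $s\le\sigma+r$ and $\varepsilon\le1/3600$. The projection does not increase the error, so the invariant is preserved. After the last round $r\le61\sqrt\varepsilon\sigma$, which proves Theorem 5.1.

**Proof of Corollary 5.2.** Compute the coordinatewise median $c_0$ on one batch. As in Appendix C, the empirical distribution functions are within $2\varepsilon$ of the clean ones with probability at least $1-1/(2n)$. Chebyshev's inequality then gives $\|c_0-\mu\|_\infty\le2$. Translate so that $c_0=0$.

If $k<16$, clip each observed entry to magnitude $2+\varepsilon^{-1/2}$ and average each coordinate. Clipping changes the clean mean of a coordinate by at most $\sqrt\varepsilon$. Contamination changes the clipped mean by at most $2\varepsilon(2+\varepsilon^{-1/2})$, and the sampling error is at most $\sqrt\varepsilon$ by Hoeffding's inequality. The total error is $O(\sqrt{\varepsilon d})=O(\sqrt\varepsilon\rho)$.

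Otherwise clip each entry to magnitude $2+\sqrt{d/\varepsilon}$. A draw from $G$ is altered with probability at most $\varepsilon$, so the clipped law is within total variation distance $2\varepsilon$ of $G$. It can therefore be written as $(1-2\varepsilon)G'+2\varepsilon Q'$ with $(1-2\varepsilon)G'\le G$. Consequently
$$\operatorname{Cov}(G')\preceq2I,\qquad\mathbb E_{G'}x_j^2\le10,\qquad\|\mathbb E_{G'}x-\mu\|\le\frac{\sqrt{2\varepsilon}}{1-2\varepsilon}.$$
By (1), Theorem 5.1 applies with contamination $2\varepsilon$, $\sigma^2=10\kappa^2$ and $\Lambda=d(2+\sqrt{d/\varepsilon})$. Take $\delta=1/(2n)$ and choose $L$ as in the proof of Corollary 4.4. $\square$

## E Proof of Theorem 6.1

**The complete-data terms.** Two laws within total variation distance $\varepsilon$ have a common $\varepsilon$-contamination. The pair $N(0,I)$ and $N(\varepsilon e_1,I)$ gives the bound $\Omega(\varepsilon)$. The pair $\delta_0$ and $(1-\varepsilon)\delta_0+\varepsilon\delta_{e_1/\sqrt\varepsilon}$ gives $\Omega(\sqrt\varepsilon)$.

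It remains to prove the bounds $\Omega(\varepsilon\sqrt d/J)$ and $\Omega(\sqrt{\varepsilon d}/J)$, where
$$J=\min\Big\{k,\Big\lceil\sqrt{2k\log(40nk)}\Big\rceil\Big\}\le C\sqrt{k\min\{k,\log n\}}.$$
The last inequality uses $n\ge\max\{k,2\}$.

**A circle of distributions.** Let $\psi_0,\psi_1$ be real orthonormal functions with respect to some measure on $\mathbb R$. For real $\theta$, define the probability density
$$p_\theta=\big(\cos(\theta/2)\,\psi_0+\sin(\theta/2)\,\psi_1\big)^2.$$
Then $F(\theta)=p_\theta^{\otimes k}$ is an $L^1$-valued trigonometric polynomial $\sum_{|j|\le k}F_je^{ij\theta}$. For real $u$, orthonormality gives
$$\|p_{\theta+iu}\|_1=\big|\cos\tfrac{\theta+iu}2\big|^2+\big|\sin\tfrac{\theta+iu}2\big|^2=\cosh u\le e^{u^2/2}.$$
Since $F_je^{-ju}=\frac1{2\pi}\int_0^{2\pi}F(\theta+iu)e^{-ij\theta}d\theta$, we get $\|F_j\|_1\le e^{ju+ku^2/2}$. Taking $u=-j/k$ gives
$$\|F_j\|_1\le e^{-j^2/(2k)}.$$

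Let $\Psi$ be the de la Vallée Poussin kernel on the circle, defined by
$$\int\Psi(\theta)e^{ij\theta}d\theta=2\Big(1-\frac{|j|}{2J}\Big)_+-\Big(1-\frac{|j|}J\Big)_+.$$
These multipliers lie in $[0,1]$ and equal $1$ for $|j|\le J$. The kernel has degree less than $2J$. It is twice one Fejér kernel minus another, so $\|\Psi\|_1\le3$. Bernstein's inequality [25] states that $\|g'\|_1\le N\|g\|_1$ for a trigonometric polynomial $g$ of degree at most $N$. Hence $\|\Psi'\|_1\le6J$ and $\|\Psi''\|_1\le12J^2$.

For every real $a$,
$$\Big\|\int F(\theta)\Psi(\theta-a)\,d\theta-F(a)\Big\|_1\le\sum_{J<|j|\le k}e^{-j^2/(2k)}\le\frac1{20n}.\tag{9}$$
The sum is empty when $J=k$.

**Gaussian data.** Let $a=\varepsilon/(3J)$ and choose $t>0$ with $e^{-t^2/8}=\cos(a/2)$. Since $\cos(a/2)\le e^{-a^2/8}$, we have $t\ge a$. The square roots of the densities of $N(0,1)$ and $N(t,1)$ have inner product $e^{-t^2/8}$. We can therefore choose $\psi_0,\psi_1$ so that $p_0=N(0,1)$ and $p_a=N(t,1)$. Set
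$$\nu=\Psi(\cdot-a)-\Psi,\qquad\text{so that}\qquad\|\nu\|_1\le a\|\Psi'\|_1\le2\varepsilon.$$
The means of $p_0^{\otimes d}$ and $p_a^{\otimes d}$ are at distance at least $\varepsilon\sqrt d/(3J)$.

**Bounded covariance.** Let $a=\sqrt{\varepsilon/3}/J$. Let $\psi_0$ and $\psi_1$ be the indicators of the points $0$ and $1/\sin(a/2)$, with counting measure on these two points. Then $p_0$ is the point mass at $0$, and $p_a$ has mean $\sin(a/2)$ and variance at most $1$. In this case $F(-\theta)=F(\theta)$. Set
$$\nu=\tfrac12\Psi(\cdot-a)+\tfrac12\Psi(\cdot+a)-\Psi,\qquad\text{so that}\qquad\|\nu\|_1\le\tfrac{a^2}2\|\Psi''\|_1\le2\varepsilon.$$
The means of $p_0^{\otimes d}$ and $p_a^{\otimes d}$ are at distance $\sqrt d\sin(a/2)=\Omega(\sqrt{\varepsilon d}/J)$.

**The outliers.** In both cases $\int\nu=0$, and (9) gives
$$\Big\|\int F(\theta)\nu(\theta)\,d\theta-\big(F(a)-F(0)\big)\Big\|_1\le\frac1{10n}.\tag{10}$$
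The positive and negative parts $\nu_\pm$ have the same mass $\omega\le\varepsilon$. With $\varepsilon'=\varepsilon-(1-\varepsilon)\omega\ge0$, define
$$P_0=(1-\varepsilon)\Big(p_0^{\otimes d}+\int p_\theta^{\otimes d}\,\nu_+(\theta)\,d\theta\Big)+\varepsilon'p_0^{\otimes d},$$
$$P_1=(1-\varepsilon)\Big(p_a^{\otimes d}+\int p_\theta^{\otimes d}\,\nu_-(\theta)\,d\theta\Big)+\varepsilon'p_0^{\otimes d}.$$
These are $\varepsilon$-contaminations of $p_0^{\otimes d}$ and $p_a^{\otimes d}$. By (10), their $k$-dimensional marginals are within total variation distance $1/(20n)$.

**Adaptive learners.** Under either law, the attributes of an example are i.i.d. given its angle $\theta$. The values revealed from an example, listed in the order requested, are therefore i.i.d. from $p_\theta$ whichever attributes are requested. The entire interaction can thus be simulated from $n$ independent draws of the $k$-dimensional marginal.

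It follows that the laws of the learner's output under $P_0$ and $P_1$ are within total variation distance $1/20$. If the learner had error less than half the distance between the two clean means, with probability at least $2/3$ under each law, this total variation distance would be at least $1/3$. This contradiction completes the proof. $\square$
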